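\documentclass{ifacconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Order Theorem for Symplectic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Higher order symplectic networks rest on a theorem of Maslovskaya and Ober-Bl\"obaum: with suitable nodes, a partitioned Runge-Kutta method of order $r\le 4$ for autonomous separable Hamiltonians keeps its order when both parts of the Hamiltonian depend on time. Their proof compares Taylor expansions order by order. We give a two-paragraph proof without any expansion. It combines the known device of two time variables with a separable Hamiltonian that is linear in the auxiliary variables. The proof covers every order, explicit and implicit methods, and separable systems which are not Hamiltonian.
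\end{abstract}

\begin{keyword}
Partitioned Runge-Kutta method, non-autonomous Hamiltonian system, order of accuracy, extended phase space, symplectic network.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A neural network whose layers are steps of a symplectic integrator has a Jacobian of norm at least one, which protects the training against vanishing gradients (\cite{Galimberti2023}). The weights vary from layer to layer, so the underlying Hamiltonian has the form $H_1(q,t)+H_2(p,t)$. Most explicit symplectic integrators, however, were designed for $H_1(q)+H_2(p)$. Treating time as one more position does not close this gap, because it destroys separability (\cite{Janik2025}).

The higher order networks of \cite{Maslovskaya2024} are based on a theorem which closes the gap up to order four. It says that a partitioned Runge-Kutta (PRK) method keeps its order if the nodes of each Butcher table are the row sums of the \emph{other} table. The proof lists and matches all terms in the expansions of the exact and the numerical solution, thirteen of them at order four alone. It is the only proof for general PRK methods that we know in the literature.

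For splitting methods, which include the explicit schemes used in the networks, a better device has long been available. \cite{SanzSerna1996} preserve separability by introducing two copies of time together with their conjugate variables. This is the closest earlier work. The idea is developed in (\cite{Blanes2010,Diele2011}), and we follow the account in (\cite{Blanes2024}).

In this note we prove the full theorem with no Taylor expansions, trees or splitting into exact flows. The two copies of time are taken from the works above. We also borrow the classical Hamiltonian of a system and its adjoint from optimal control, whose use with Runge-Kutta methods is discussed in (\cite{SanzSerna2016,Matsuda2020}). For a separable system this Hamiltonian becomes separable once positions and momenta are chosen appropriately, and the hypothesis of the theorem applies to it directly. The same lines remove the bound on the order and the assumption that the non-autonomous system is Hamiltonian. As a complement, we show that in the Hamiltonian case one additional degree of freedom suffices, where the earlier construction uses two.

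\section{Preliminaries}

\subsection{Separable systems}
We call a system for $q,p\in\R^d$ separable if it has the form
\begin{equation}\label{eq:system}
\dot q=f(p,t),\qquad \dot p=g(q,t).
\end{equation}
It is a separable Hamiltonian system with $d$ degrees of freedom if $f=\nabla_pH$ and $g=-\nabla_qH$ for some
$$H(q,p,t)=H_1(q,t)+H_2(p,t).$$
All functions are smooth unless stated otherwise.

\subsection{Partitioned Runge-Kutta methods}
A PRK method with $s$ stages is given by coefficients $a=(a_{ij})$, $b=(b_i)$, $c=(c_i)$ for the positions and $A=(A_{ij})$, $B=(B_i)$, $C=(C_i)$ for the momenta. One step of size $h$ for \eqref{eq:system}, starting from $(q_0,p_0)$ at time $t_0$, reads
\begin{equation}\label{eq:PRK}
\begin{aligned}
k_i&=f(P_i,t_0+c_ih), & \ell_i&=g(Q_i,t_0+C_ih),\\
Q_i&=q_0+h\sum_{j}a_{ij}k_j, & P_i&=p_0+h\sum_{j}A_{ij}\ell_j,\\
q_1&=q_0+h\sum_{i}b_ik_i, & p_1&=p_0+h\sum_{i}B_i\ell_i,
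\end{aligned}
\end{equation}
with $i,j=1,\dots,s$. For small $h$, the implicit function theorem gives a unique solution of the stage equations near $Q_i=q_0$, $P_i=p_0$, and we always take this solution. For autonomous systems the nodes $c,C$ play no role.

\begin{Def}
The method has order $r$ for a class of systems if, for every system in the class and every initial point, the local error satisfies
$$(q_1,p_1)-\big(q(t_0+h),p(t_0+h)\big)=O(h^{r+1}).$$
\end{Def}
The order conditions for a class are the conditions on the coefficients which express this property. Their explicit form will not be needed.

\section{Order for non-autonomous systems}

\subsection{The order theorem}
The result of \cite{Maslovskaya2024} is the case of the following theorem in which $r\le4$ and \eqref{eq:system} is Hamiltonian. As in their statement, the hypothesis places no restriction on the dimension.

\begin{thm}\label{thm:main}
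Let $r\ge1$, and let $a,b,A,B$ define a PRK method of order $r$ for all autonomous separable Hamiltonian systems. Then, with the nodes
\begin{equation}\label{eq:nodes}
c_i=\sum_{j}A_{ij},\qquad C_i=\sum_{j}a_{ij},
\end{equation}
the method \eqref{eq:PRK} has order $r$ for all systems \eqref{eq:system}, and in particular for all Hamiltonians $H_1(q,t)+H_2(p,t)$.
\end{thm}

\begin{pf}
For $x=(q,\tau)$ and $y=(p,\theta)$ in $\R^{d+1}$, consider
\begin{equation}\label{eq:clocks}
\dot x=F(y):=\begin{pmatrix}f(p,\theta)\\1\end{pmatrix},\quad
\dot y=G(x):=\begin{pmatrix}g(q,\tau)\\1\end{pmatrix}.
\end{equation}
Introduce $\lambda,\mu\in\R^{d+1}$, and take $(x,\mu)$ as positions and $(\lambda,y)$ as the corresponding momenta. The Hamiltonian
\begin{equation}\label{eq:K}
K=\lambda^\top F(y)-\mu^\top G(x)
\end{equation}
is autonomous and separable, and its equations $\dot x=\nabla_\lambda K$, $\dot y=-\nabla_\mu K$ are exactly \eqref{eq:clocks}. They contain neither $\lambda$ nor $\mu$. Hence the $(x,y)$ part of a PRK step for $K$ is a PRK step for \eqref{eq:clocks}, with $a,b$ acting on $x$ and $A,B$ on $y$. By the hypothesis, this step has local error $O(h^{r+1})$.

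Now start \eqref{eq:clocks} at time $t_0$ from $x=(q_0,t_0)$, $y=(p_0,t_0)$. The exact solution has $\tau=\theta=t$, so its $(q,p)$ part solves \eqref{eq:system}. In the PRK step all slopes of $\tau$ and $\theta$ equal $1$, so by \eqref{eq:nodes} their stage values are
\begin{align*}
\tau_i&=t_0+h\textstyle\sum_j a_{ij}=t_0+C_ih,\\
\theta_i&=t_0+h\textstyle\sum_j A_{ij}=t_0+c_ih.
\end{align*}
The slopes of $q$ and $p$ are $f(P_i,\theta_i)$ and $g(Q_i,\tau_i)$. Thus the $(q,p)$ part of the step is \eqref{eq:PRK}, and its local error is $O(h^{r+1})$. \hfill$\square$
\end{pf}

The proof is complete at this point and uses nothing from the rest of the note.

\begin{Rem}
For Hamiltonian \eqref{eq:system}, one may replace \eqref{eq:K} by the extended Hamiltonian of \cite{SanzSerna1996}. In our notation it is $H_1(q,\tau)+H_2(p,\theta)+\lambda_0-\mu_0$, with positions $(q,\tau,\mu_0)$ and momenta $(p,\lambda_0,\theta)$. The stage computation above then carries their argument from splitting methods to all PRK methods. That adaptation is about as short as our proof, so we claim no gain in length over it. The advantage of \eqref{eq:K} is that only linear functions are differentiated and $f,g$ need not be gradients. In particular, the first paragraph passes from Hamiltonian to arbitrary separable systems without the theory of bicoloured trees (\cite{Abia1993}).
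\end{Rem}

\begin{Rem}
The conclusion holds for $f,g$ of class $C^r$. Indeed, replace them by their Taylor polynomials of degree $r-1$ at the initial point. The stages and the exact solution stay within $O(h)$ of this point, where $f$ and $g$ change by $O(h^r)$. By the Lipschitz bound, the numerical and the exact step both change by $O(h^{r+1})$.
\end{Rem}

For a Hamiltonian with $d$ degrees of freedom, \eqref{eq:K} uses the hypothesis with $2d+2$ degrees of freedom, and the construction of Sanz-Serna and Portillo uses it with $d+2$. At the price of a limit, the two copies of time can be made conjugate to each other, which weakens the hypothesis further.

\begin{thm}\label{thm:one}
Let $a,b,A,B$ define a PRK method of order $r$ for autonomous separable Hamiltonian systems with $d+1$ degrees of freedom. With the nodes \eqref{eq:nodes}, it has order $r$ for non-autonomous separable Hamiltonian systems with $d$ degrees of freedom.
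\end{thm}
We prove Theorem~\ref{thm:one} in Appendix~\ref{app:one}.

\subsection{Symplectic networks of arbitrary order}
The networks of \cite{Maslovskaya2024} use $a_{ij}=b_j$ for $j\le i$ and $A_{ij}=B_j$ for $j<i$, with all other entries zero. Then \eqref{eq:nodes} gives $c_i=\sum_{j<i}B_j$ and $C_i=\sum_{j\le i}b_j$. The layer at time $t_n$ performs, for $i=1,\dots,s$, the updates
\begin{equation}\label{eq:layer}
\begin{aligned}
q&\leftarrow q+hb_i\nabla_pH_2(p,t_n+c_ih),\\
p&\leftarrow p-hB_i\nabla_qH_1(q,t_n+C_ih),
\end{aligned}
\end{equation}
where $H_1,H_2$ depend on time through the weights.

\begin{cor}
Let the activation function and the weight functions be smooth. For every $r$ there are $s,b,B$ such that the layers \eqref{eq:layer} have order $r$. The Jacobian $D$ of any composition of such layers satisfies $\|D\|_2\ge1$.
\end{cor}
\begin{pf}
\cite{Yoshida1990} constructs schemes \eqref{eq:layer} of every even order for autonomous separable Hamiltonians, and Theorem~\ref{thm:main} applies to them. The bound follows as in (\cite{Galimberti2023}). Each update is a shear by a gradient and is therefore symplectic. Hence $D^\top JD=J$ for the canonical symplectic matrix $J$, and $1=\|J\|_2\le\|D\|_2^2$. \hfill$\square$
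\end{pf}

\section{Conclusion and future work}
The crossed nodes \eqref{eq:nodes} are the stage values of two copies of time, one integrated as a position and the other as a momentum. Together with the Hamiltonian \eqref{eq:K}, this proves the order theorem for all orders at once.

The universal approximation statement in (\cite{Maslovskaya2024}) is independent of the order theorem and is not reproved here. It deserves further study. The restricted parameters in its proof produce sums of terms $hb_iW^\top\sigma(Wp_0+\beta)$, which are gradients in the input $p_0$. For $d\ge2$, general maps therefore call for an additional argument. In (\cite{Zakwan2023}) the missing freedom comes from a trainable structure matrix.

\appendix
\section{Proof of Theorem \ref{thm:one}}\label{app:one}
We obtain \eqref{eq:clocks} as a limit of Hamiltonian systems of the same dimension. For $\varepsilon\ne0$, take positions $(q,\tau)$, momenta $(p,v)$ and the autonomous separable Hamiltonian
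$$K_\varepsilon=\big(H_1(q,\tau)-\tau/\varepsilon\big)+\big(H_2(p,\varepsilon v)+v\big).$$
In terms of $\theta=\varepsilon v$, its equations are
\begin{equation}\label{eq:eps}
\begin{aligned}
\dot q&=f(p,\theta), &\quad \dot\tau&=1+\varepsilon\,\partial_tH_2(p,\theta),\\
\dot p&=g(q,\tau), &\quad \dot\theta&=1-\varepsilon\,\partial_tH_1(q,\tau).
\end{aligned}
\end{equation}
This system is also defined for $\varepsilon=0$, where it is \eqref{eq:clocks}. Let $E(h,\varepsilon)$ be the local error of the PRK step for \eqref{eq:eps} from $(q,\tau,p,\theta)=(q_0,t_0,p_0,t_0)$. The function $E$ is smooth near $(0,0)$, by the implicit function theorem and the smooth dependence of solutions on parameters.

A PRK step commutes with multiplication of a coordinate by a nonzero constant. For each fixed small $\varepsilon\ne0$, the hypothesis applied to $K_\varepsilon$ therefore gives
$$\partial_h^kE(0,\varepsilon)=0,\qquad k=0,\dots,r.$$
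By continuity these identities hold at $\varepsilon=0$, so the step for \eqref{eq:clocks} has local error $O(h^{r+1})$. The second paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged. \hfill$\square$

\end{document}
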